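\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cP}{{\cal P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Learning binary vectors from isotropic data:\\ the most economical scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direction $\bm B\in\{-1,+1\}^N$ is to be learned from $\alpha N$ patterns which are standard Gaussian apart from their projection on $\bm B$. We let the law of this projection be arbitrary and fix only $x=\alpha I$, where $I$ is its relative entropy with respect to the Gaussian. We show that, once $o(N)$ components of $\bm B$ are disclosed, isotropy alone forces the components of the Bayesian vector to follow the law found by Copelli and Van den Broeck, with a possibly random parameter. This gives an upper bound on the overlap of every binary estimator, strictly below Shannon's bound for $0<x<\ln2$. A quadratic-time algorithm comes arbitrarily close to it for suitable distributions with rare clusters, at large but fixed $\alpha$. For each $\epsilon>0$, one such distribution allows a mean overlap of at most $\epsilon$ when $x\le\ln2-\epsilon$, and exact recovery in quadratic time when $x\ge\ln2+\epsilon$. We also find the supremum, over all distributions, of the overlap obtained by clipping a rotation-covariant continuous vector. At $x=\ln2$ it is about $0.917$.
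\end{abstract}

\section{Introduction}

A random vector with $N$ binary components holds $N\ln2$ nats, and it cannot be identified from data that carry less. Whether a practical learning rule can meet this count depends on how the information is stored in the data. The purpose of this paper is to answer the question, at every level of accuracy, for a standard model of unsupervised learning.

In this model~\cite{WN,RV}, a direction $\bm B$ is drawn uniformly from $\{-1,+1\}^N$. The data $D$ consist of $\alpha N$ patterns $\bm\xi^\mu$, independent given $\bm B$. The projection $b=\bm B\cdot\bm\xi/\sqrt N$ of a pattern has law $\cP$, and its part orthogonal to $\bm B$ is an independent standard Gaussian. The learner knows $\cP$ and returns a vector $\bm J$ with $\bm J\cdot\bm J=N$, whose overlap is $R=\bm B\cdot\bm J/N$.

Previous studies mostly fix $\cP$ and compute the learning curve. Copelli and Van den Broeck~\cite{CV} did so with the replica method for Gaussian $\cP$; see also~\cite{CVO}. They obtained the law of the components of the Bayesian vector and the overlap of its clipped version, the best binary vector. They also found that transforming the components of a spherical estimate~\cite{SBV} falls short of this overlap, apart from limiting cases and the linear case, where $\cP$ is a shifted standard Gaussian. Replica formulas have since been proved for several related families~\cite{Mio,BKMMZ}. Lattice methods recover $\bm B$ efficiently when the projections are nearly noiseless~\cite{ZSWB,DK}, but the information per pattern then diverges with $N$.

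We ask how far these results can be improved by changing both the algorithm and the distribution. The number of patterns is then no longer a fair measure of cost, since one pattern can be made arbitrarily informative. We use instead
\begin{equation}
x=\alpha I,\qquad I=\int db\,\cP(b)\ln\frac{\cP(b)}{\gamma(b)},
\end{equation}
where $\gamma$ is the standard normal density. This is the quantity in the linear bound of Herschkowitz and Nadal~\cite{HN}, against which the entropy is compared throughout the analysis of Gibbs learning in~\cite{CV}.

Write a binary overlap as $R=1-2H(\sqrt r)$, with $H(u)=\int_u^\infty\gamma$. Let $C(r)<\ln2$ be the information that $rB+\sqrt r z$ carries about a fair sign $B$, with $z$ standard normal. The cost of the overlap $R$ is as follows.
\begin{center}
\begin{tabular}{lcc}
 & cost $x$ & overlap at $x=\ln2$\\ \hline
linear case~\cite{CV} & $r/2$ & $0.761$\\
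clipped covariant vector, best $\cP$ & $\frac12\ln(1+r)$ & $0.917$\\
any binary estimator, best $\cP$ & $C(r)$ & $1$
\end{tabular}
\end{center}
The last two costs are the infima determined here, and both are approached in $O(N^2)$ operations. The distributions that approach them do not depend on $N$, but they have small $I$ and hence large $\alpha$. Some of them pass from almost no learning to exact recovery in an arbitrarily narrow window around $x=\ln2$. In sparse regression, by comparison, the all-or-nothing threshold of message passing lies far above the Bayesian one~\cite{RXZ}.

Several ideas are borrowed. Disclosing a few components to decorrelate a posterior is due to Montanari~\cite{Mon}. Our symmetry argument is an analogue, for Hellinger transforms~\cite{LC}, of Maxwell's characterization of the Gaussian law. Its conclusion is familiar in specific models as the decoupling principle~\cite{GV}. The graded amplitudes of our clusters adapt the power allocation and successive decoding of sparse superposition codes~\cite{JB}. The area argument in section~\ref{curves} follows the Maxwell construction of coding theory~\cite{MMU}.

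Section~\ref{general} fixes the notation. Section~\ref{bayes} derives the upper bound from symmetry, and section~\ref{clusters} constructs the distributions which approach it. The strategy of transforming the components is treated in section~\ref{transform}, and section~\ref{conclusions} concludes.

\section{Unsupervised learning and information}
\label{general}

We denote mutual information by $\cI$, relative entropy by $\KL$, and the standard Gaussian law of a pattern by $\gamma_N$. Estimators may be randomized. ``With high probability'' refers to $N\to\infty$ with all other parameters fixed. Sizes of sets of patterns are rounded down.

If $Y$ is any earlier observation of $\bm B$ and $\bm\xi$ is a new pattern, then
\begin{equation}
\label{increment}
\cI(\bm B;\bm\xi\,|\,Y)=I-\E\KL\big(P(\bm\xi|Y)\,\|\,\gamma_N\big).
\end{equation}
Summing over the patterns gives the linear bound $\cI(\bm B;D)\le xN$. Let
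\[
c(m)=\tfrac12(1+m)\ln(1+m)+\tfrac12(1-m)\ln(1-m).
\]
Since the components of $\bm B$ are independent, any observation $Y$ satisfies
\begin{equation}
\label{marginals}
\cI(\bm B;Y)\ge\sum_j\cI(B_j;Y)=\sum_j\E\,c\big(\E[B_j|Y]\big).
\end{equation}
By convexity, this implies Shannon's bound $\cI(\bm B;Y)\ge Nc(\E R)$ for binary estimators.

For $r\in[0,\infty]$ put $h_r=r+\sqrt r\,z$, with $h_\infty=\infty$, and define
\begin{align}
Q(r)&=\E\tanh^2h_r=\E\tanh h_r,\nonumber\\
\cR(r)&=\E|\tanh h_r|=1-2H(\sqrt r),\label{scalar}\\
C(r)&=\E\,c(\tanh h_r)=\frac12\int_0^r\big(1-Q(\rho)\big)\,d\rho.\nonumber
\end{align}
The first identity is standard, the second is proved in the appendix of~\cite{CV}, and the third is the relation between information and mean square error~\cite{GSV}. The three functions increase continuously from $0$ to $1$, $1$ and $\ln2$ respectively. In the notation of~\cite{CV}, $r=\hat R_G$, $Q=R_G$ and $\cR=R_{bb}$. The following lemma is proved in the appendix.

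\begin{lemma}
\label{concave}
$\cR$ is a concave function of each of $C$, $Q$ and $\frac12\ln(1+r)$. Moreover, $Q$ is a concave function of $C$.
\end{lemma}

\section{Optimal learning: what symmetry allows}
\label{bayes}

This section uses only one property of the model. Call the data \emph{isotropic} if orthogonal matrices act measurably on them and, whenever $\bm B$ and $O\bm B$ are both binary, the law of $OD$ given $\bm B$ is the law of $D$ given $O\bm B$. Our patterns are isotropic for every $\cP$, even if $\cP$ and $\alpha$ depend on $N$.

\subsection{The Bayesian vector}

Let $\nu_r$ be the law of $\pm\tanh h_r$, with a fair independent sign. Up to normalization, this is the law obtained in~\cite{CV} for the components of the Bayesian vector.

\begin{theorem}
\label{law}
For any sequence of isotropic data there are integers $k=k_N\le\sqrt N$ with the following property. Let $D'$ consist of $D$ and the last $k$ components of $\bm B$, and let $\bm m=\E[\bm B|D']$. Then $\E\,{\rm Cov}(B_1,B_2|D')^2\to0$, and every subsequential limit in law of $N^{-1}\sum_j\delta_{m_j}$ has the form $\nu_r$, for a random $r\in[0,\infty]$.
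\end{theorem}

\begin{proof}
\emph{Factorization.} By permutation symmetry, the entropy of one component, given $D$ and $k$ other components, is a number $S_k\in[0,\ln2]$ depending only on $k$ and $N$. It is nonincreasing in $k$, so some $k\le\sqrt N$ has $S_k-S_{k+7}\le7\ln2/\sqrt N$. Fix this $k$.

For $\ell\le8$, let $\Pi$ be the law of $(B_1,\dots,B_\ell)$ given $D'$. Its mean relative entropy with respect to the product of its marginals is $\sum_{i<\ell}(S_k-S_{k+i})\to0$. By Pinsker's inequality,
\begin{equation}
\label{factor}
2^\ell\,\Pi(\bm v)-\prod_{j\le\ell}(1+m_jv_j)\to0
\end{equation}
in probability, for each $\bm v\in\{-1,+1\}^\ell$. This gives the statement on covariances.

\emph{Rotation.} Let $\mathsf P_{\bm v}$ be the law of $D'$ given $(B_1,\dots,B_\ell)=\bm v$. Fix $s_1,\dots,s_4>0$ with sum $1$. For a $4\times\ell$ sign matrix $V$ with rows $\bm v^a$, consider
\[
T(V)=\int\prod_{a=1}^4(d\mathsf P_{\bm v^a})^{s_a}=\E\prod_{a=1}^4\big[2^\ell\,\Pi(\bm v^a)\big]^{s_a}.
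\]
If another sign matrix $W$ has $WW^T=VV^T$, one orthogonal transformation of the first $\ell$ coordinates maps each row $\bm v^a$ to the row $\bm w^a$. By isotropy, its action on the data is a bijection that carries each $\mathsf P_{\bm v^a}$ to $\mathsf P_{\bm w^a}$. Hence $T(V)=T(W)$.

Pass to a subsequence along which the empirical measure converges in law to a random measure $\nu$. Put
\[
Z(\sigma)=\int(1+m)^\sigma(1-m)^{1-\sigma}\,\nu(dm),\qquad
Z_V=\prod_{j\le\ell}Z\Big(\sum_{a:\,V_{aj}=1}s_a\Big).
\]
The variables $m_1,\dots,m_{N-k}$ are exchangeable. Together with eq.~\eqref{factor} and uniform continuity, this gives $T(V)\to\E Z_V$.

Now let $V$ and $W$ have at most four columns and satisfy $VV^T=WW^T$. The juxtaposed matrices $(V\,V)$, $(V\,W)$ and $(W\,W)$ have equal Gram matrices. Therefore $\E Z_V^2=\E Z_VZ_W=\E Z_W^2$, that is,
\begin{equation}
\label{as}
Z_V=Z_W\quad\text{almost surely.}
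\end{equation}
This holds simultaneously for all rational weights $s_a$, and by continuity for all positive weights.

\emph{The functional equation.} Comparing one column with its negative gives $Z(\sigma)=Z(1-\sigma)$. Since $Z(0)+Z(1)=2$, it also gives $Z(1)=1$. Next take
\[
V=\begin{pmatrix}+&-&-&-\\-&+&-&-\\-&-&+&-\\-&-&-&+\end{pmatrix},\qquad
W=\begin{pmatrix}+&+&+&-\\+&+&-&+\\+&-&+&+\\+&-&-&-\end{pmatrix}.
\]
Both have orthogonal rows, so eq.~\eqref{as} becomes
\begin{equation}
\label{frechet}
Z(s_1)Z(s_2)Z(s_3)Z(s_1+s_2+s_3)=Z(s_1+s_2)Z(s_1+s_3)Z(s_2+s_3).
\end{equation}

If $\nu$ is carried by $\pm1$, then $Z(1)=1$ gives $\nu=\nu_\infty$. Otherwise, for $0<\sigma<1$,
\begin{equation}
\label{laplace}
Z(\sigma)=\int_{(-1,1)}e^{2\sigma\,{\rm artanh}\,m}\,(1-m)\,\nu(dm)
\end{equation}
is a positive, smooth Laplace transform. Take logarithms in eq.~\eqref{frechet} and differentiate once in each of $s_1,s_2,s_3$. Only one term survives, and $(\ln Z)'''=0$ on $(0,1)$. By symmetry and convexity, $\ln Z=c_0-2r\sigma(1-\sigma)$ with $r\ge0$. Substitution in eq.~\eqref{frechet} gives $4c_0=3c_0$, so $c_0=0$.

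By uniqueness of Laplace transforms, ${\rm artanh}\,m$ is normal with mean $-r$ and variance $r$ under the restriction of $(1-m)\nu$ to $(-1,1)$. Replacing $\sigma$ by $1-\sigma$ gives mean $+r$ under the restriction of $(1+m)\nu$. The average of these two probability measures is $\nu_r$. It accounts for the whole mass of $\nu$.
\end{proof}

\subsection{The best binary}

\begin{theorem}
\label{bound}
Let the data be isotropic, with $\limsup\cI(\bm B;D)/N\le x\le\ln2$, and define $r_*$ by $C(r_*)=x$. Then
\begin{equation}
\label{main}
\limsup_{N\to\infty}\E|R|\le
\begin{cases}\cR(r_*)&\text{for binary estimators,}\\ \sqrt{Q(r_*)}&\text{for continuous estimators.}\end{cases}
\end{equation}
In particular, this holds for every $\cP$ and $\alpha$ with $\alpha I\le x$.
\end{theorem}

\begin{proof}
Take a subsequence which realizes the upper limit and along which the empirical measure of Theorem~\ref{law} converges. Disclosing $k$ components adds at most $k\ln2$ nats. Eq.~\eqref{marginals} with $Y=D'$ therefore gives $\E\,C(r)\le x$.

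Let $\Sigma$ be the covariance matrix of $\bm B$ given $D'$. Given $D'$ and $\bm J$, the overlap has mean $\bm J\cdot\bm m/N$ and variance at most $(\sum_{i,j}\Sigma_{ij}^2)^{1/2}/N$. The latter tends to zero in mean by Theorem~\ref{law}. We bound $|\bm J\cdot\bm m|$ by $\sum_j|m_j|$ in the binary case and by $\sqrt N|\bm m|$ in general. This gives, respectively,
\begin{equation}
\label{mixture}
\lim\E|R|\le\E\,\cR(r),\qquad\lim\E|R|\le\sqrt{\E\,Q(r)}.
\end{equation}
Lemma~\ref{concave} and Jensen's inequality finish the proof.
\end{proof}

Strict convexity of $c$ gives $C(r)>c(\cR(r))$ for $0<r<\infty$. Isotropic data therefore never reach Shannon's bound at an intermediate overlap. The ratio of the two costs tends to $\pi/2$ as $r\to0$.

\section{A scenario with rare clusters}
\label{clusters}

We now show that eq.~\eqref{main} cannot be improved. The idea is to hide a few very informative patterns among many nearly uninformative ones. A cluster that becomes visible only at squared overlap $\theta$ is as useful as any other once it is found, but its cost is reduced by the factor $1-\theta$.

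Fix $0<\theta_1<\dots<\theta_K<1$ and positive numbers $d_1,\dots,d_K,w$. For a large constant $L$, put
\[
n=e^L,\qquad a_k=\sqrt{2L/\theta_k},\qquad\omega_k=\frac{d_k}{na_k^2},\qquad\omega_0=1-\sum_{k\ge1}\omega_k,\qquad\kappa=\sqrt{w/n},
\]
and let
\begin{equation}
\label{scenario}
\cP(b)=\omega_0\,(1+\kappa\sign b)\,\gamma(b)+\sum_{k=1}^K\omega_k\,\gamma(b-a_k).
\end{equation}
We call the first term the bulk. Its small step starts the learning process and later removes the last errors. Define
\begin{equation}
\label{Psi}
\Psi(q)=\frac12\sum_kd_k\,(q-\theta_k)_+ .
\end{equation}

\subsection{The information per pattern}

\begin{lemma}
\label{info}
As $L\to\infty$, $\Psi(1)-o(1)\le nI\le\Psi(1)+w+o(1)$. If an estimator based on an observation $Y$ has overlap $R$, then a new pattern satisfies
\begin{equation}
\label{redundancy}
n\,\E\KL\big(P(\bm\xi|Y)\,\|\,\gamma_N\big)\ge\Psi(\E R^2)-o(1),
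\end{equation}
uniformly in $N$, $Y$ and the estimator.
\end{lemma}

\begin{proof}
Write $\cP/\gamma=g+u$, where $g=\omega_0(1+\kappa\sign b)\le2$, $u=\sum_ku_k$ and $u_k=\omega_ke^{a_kb-a_k^2/2}$. Convexity of $y\ln y$, and then of $y\ln(2+Ky)$, gives
\[
(g+u)\ln(g+u)\le g\ln g+u+u\ln(2+u)\le g\ln g+u+\sum_ku_k\ln(2+Ku_k).
\]
Integrate against $\gamma$. Since $\ln g\le\kappa\sign b$, the first term contributes at most $\kappa^2=w/n$. The second contributes $O(1/(nL))$. As $\ln\omega_k=-L+O(\ln L)$, the $k$th term of the sum contributes
\[
\omega_k\,\E\ln\big(2+K\omega_ke^{a_k^2/2+a_kz}\big)
=\omega_k\Big[\frac{a_k^2}2-L+O(\sqrt L)\Big]=\frac{d_k(1-\theta_k)+o(1)}{2n}.
\]
This proves the upper bound on $I$.

For eq.~\eqref{redundancy}, let $\lambda=\bm J\cdot\bm\xi/\sqrt N$ and $f(\lambda)=\big(\frac12\min(\lambda^2,a_1^2)-L-\sqrt L\big)_+$. The variational formula for relative entropy gives $\E\KL\ge\E f(\lambda)-\int\gamma\,(e^f-1)$. The last integral is at most $(a_1+1)e^{-L-\sqrt L}=o(1/n)$.

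The function $f$ is nonnegative and $a_1$-Lipschitz. In cluster $k$ we have $\lambda=a_kR+z$, so the mean of $f$ there is at least $\frac12a_k^2\,\E(R^2-\theta_k)_+-O(\sqrt L)$. Summing with the weights $\omega_k$ and using the convexity of $\Psi$ gives eq.~\eqref{redundancy}. The choice $Y=\bm J=\bm B$ gives the lower bound on $I$.
\end{proof}

\subsection{Iterated Hebbian learning}

The algorithm uses an initial batch of $wnN$ patterns and a main batch of $tnN$ patterns, for some $t>0$. Put
\[
\rho_0=2w^2/\pi,\qquad\rho_k=\rho_0+t(d_1+\dots+d_k).
\]
Let $\bm y_0$ be the sum of the initial batch, multiplied by $\sqrt{\rho_0/(wnN)}$. Step $k$ is as follows.
\begin{enumerate}
\item Let $\bm v$ be the unit vector along $\tanh\bm y_{k-1}$, with $\tanh$ applied to each component.
\item Among the patterns of the main batch not yet selected, select the set ${\cal S}_k$ of the $td_kN/a_k^2$ with the largest $\bm v\cdot\bm\xi^\mu$.
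\item Set $\bm y_k=\bm y_{k-1}+a_kN^{-1/2}\sum_{\mu\in{\cal S}_k}\bm\xi^\mu$.
\end{enumerate}
Each step takes $O(N^2)$ operations on real numbers. We call step $k$ \emph{allowed} if $\theta_k<Q(\rho_{k-1})$.

A random quantity is written $o_L(1)$ if there are constants $\epsilon_L\to0$ such that, for each large $L$, its modulus is at most $\epsilon_L$ with high probability.

\begin{lemma}
\label{hebb}
If steps $1,\dots,k$ are allowed, there is a standard Gaussian vector $\bm z$, independent of $\bm B$, such that
\[
|\bm y_k-\rho_k\bm B-\sqrt{\rho_k}\,\bm z|=o_L(1)\sqrt N .
\]
Consequently $\sign\bm y_k$ has overlap $\cR(\rho_k)+o_L(1)$, and the normalized vector $\tanh\bm y_k$ has overlap $\sqrt{Q(\rho_k)}+o_L(1)$. The same holds if $\tanh$ is omitted from the algorithm, provided that ``allowed'' means $\theta_k<\rho_{k-1}/(1+\rho_{k-1})$.
\end{lemma}

\begin{proof}
\emph{A uniform bound.} With high probability, every matrix formed by at most $N/L$ patterns of the main batch has operator norm at most $c_1\sqrt N$, where $c_1$ does not depend on $L$. Indeed, the cluster means contribute at most $a_1\sqrt{N/L}=\sqrt{2N/\theta_1}$. After these means are subtracted, multiplying the rows by independent fair signs makes them standard Gaussian and leaves the norm unchanged. An $s\times N$ standard Gaussian matrix has norm above $\sqrt s+\sqrt N+u$ with probability at most $e^{-u^2/2}$~\cite{DS}. Take $u=2\sqrt N$. For large $L$ there are at most $e^{3N/2}$ sets of $N/L$ patterns, so a union bound applies.

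\emph{The ideal iteration.} Condition on $\bm B$ and on the sets ${\cal C}_k$ of patterns of the main batch that come from cluster $k$. Their sizes are $td_kN/a_k^2+o(N)$ with high probability. Since $\E b=\sqrt{2w/(\pi n)}\,(1+o(1))$ as $L\to\infty$, the vector $\bm y_0$ is within $o_L(1)\sqrt N$ of $\bm Y_0=\rho_0\bm B+\sqrt{\rho_0}\,\bm z_0$. Here $\bm z_0$ is standard Gaussian and independent of the main batch. Define
\[
\bm Y_k=\bm Y_{k-1}+a_kN^{-1/2}\sum_{\mu\in{\cal C}_k}\bm\xi^\mu .
\]
Then $\bm Y_k$ has exactly the form $\rho\bm B+\sqrt\rho\,\bm z$, with $\rho\to\rho_k$ as $N\to\infty$. We prove by induction that
\begin{equation}
\label{induction}
|{\cal S}_k\triangle{\cal C}_k|=o_L(1)\,N/L,\qquad|\bm y_k-\bm Y_k|=o_L(1)\sqrt N .
\end{equation}

Let $\bm V$ be the unit vector along $\tanh\bm Y_{k-1}$, and let $q=Q(\rho_{k-1})$. Then $\bm V\cdot\bm B/\sqrt N\to\sqrt q$. Moreover, $\bm V$ is independent of the patterns of the main batch in the bulk and in the clusters $j\ge k$. Since $q>\theta_k$, there are constants $u,\delta>0$, independent of $L$, with
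\[
u+\delta<\sqrt{2q/\theta_k},\qquad u-\delta>\sqrt2,\qquad u-\delta>\sqrt{2q/\theta_j}\quad(j>k).
\]
In a cluster $j\ge k$, the projection $\bm V\cdot\bm\xi$ is normal with unit variance and mean $\sqrt{2qL/\theta_j}+o(1)$. Thus it exceeds $(u+\delta)\sqrt L$ throughout ${\cal C}_k$, and is below $(u-\delta)\sqrt L$ throughout the later clusters, with $o_L(1)N/L$ exceptions. The bulk has density at most $2\gamma_N$. Hence the number of its patterns above $(u-\delta)\sqrt L$ is at most $2tnNe^{-(u-\delta)^2L/2}$ with high probability, which is again $o_L(1)N/L$.

\emph{The actual iteration.} The induction hypothesis gives $|\bm v-\bm V|=o_L(1)$. If $s\le N/L$ patterns all have $|(\bm v-\bm V)\cdot\bm\xi|\ge\delta\sqrt L$, the uniform bound gives $s\delta^2L\le c_1^2N|\bm v-\bm V|^2$. So only $o_L(1)N/L$ patterns have this property.

Up to $o_L(1)N/L$ errors, the patterns selected earlier are those of ${\cal C}_1,\dots,{\cal C}_{k-1}$. It follows that the set of unselected patterns with $\bm v\cdot\bm\xi>u\sqrt L$ differs from ${\cal C}_k$ in $o_L(1)N/L$ elements. This set contains ${\cal S}_k$ or is contained in it, and their sizes differ by $o_L(1)N/L$. This is the first part of eq.~\eqref{induction}. By the uniform bound, step $k$ adds at most $c_1a_k|{\cal S}_k\triangle{\cal C}_k|^{1/2}=o_L(1)\sqrt N$ to the error, which is the second part.

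The overlaps follow from the law of large numbers, because $\tanh$ is Lipschitz and $h_{\rho_k}$ has no atom at zero. If $\tanh$ is omitted, the only change is that $q=\rho_{k-1}/(1+\rho_{k-1})$.
\end{proof}

\subsection{Learning curves}
\label{curves}

A whole learning curve can now be prescribed, by giving the cost $X(r)$ of each overlap $\cR(r)$. Call $X:(0,\infty)\to(0,\infty)$ \emph{admissible} if
\begin{equation}
\label{admissible}
X(r)\ \text{ and }\ \frac r{X(r)}\ \text{ are nondecreasing},\qquad\int_0^\infty\frac{r}{2X(r)}\,dQ(r)=1 .
\end{equation}
The monotonicity conditions make $X$ continuous. Put $r_X(x)=\sup\{r:X(r)<x\}\in[0,\infty]$, with $\sup\emptyset=0$. An interval on which $X$ is constant describes a first order transition, and $X(0^+)>0$ describes retarded learning. The linear case is $X=r/2$.

These conditions are suggested by the replica equations~\cite{CV,CVO}, in which $r/\alpha$ is a nondecreasing function of $Q(r)$ with integral $2I$. Only their sufficiency is proved here.

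\begin{theorem}
\label{universal}
For every admissible $X$ there are distributions $\cP_1,\cP_2,\dots$ of the form~\eqref{scenario}, with relative entropies $I_\ell$, that have the following property. Let $x>0$ be a continuity point of $r_X$, let $\epsilon>0$, and take $\alpha=x/I_\ell$. For all large $\ell$:
\begin{enumerate}
\item[(i)] iterated Hebbian learning returns a binary vector with $R\ge\cR(r_X(x))-\epsilon$ with high probability;
\item[(ii)] every binary estimator has $\limsup_N\E|R|\le\cR(r_X(x))+\epsilon$.
\end{enumerate}
The same holds for continuous vectors, with $\sqrt Q$ in place of $\cR$.
\end{theorem}

\begin{proof}
Define $\varphi$ on $(0,1)$ by $\varphi(Q(r))=r/X(r)$, and put $\Psi_X(q)=\frac12\int_0^q\varphi$. The function $\varphi$ is positive and nondecreasing, and $\Psi_X(1)=1$.

Given $\ell$, take $w=1/\ell$. Choose $0<\theta_1<Q(2w^2/\pi)$ and an endpoint $\theta_{K+1}\in(1-1/\ell,1)$. Join them by a grid $\theta_1<\dots<\theta_{K+1}$ of mesh at most $\ell^{-1}/(1+\varphi(\theta_{K+1}))$. Define $d_k>0$ by
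\[
d_1+\dots+d_k=\varphi(\theta_{k+1})+w\theta_k .
\]
The step functions $\sum_kd_k1\{q>\theta_k\}$ converge to $\varphi$ in $L^1$. Hence the corresponding functions $\Psi_\ell$ of eq.~\eqref{Psi} converge uniformly to $\Psi_X$. Choose $L$ so large that the errors in Lemmas~\ref{info} and~\ref{hebb} are at most $1/\ell$, for all $t\in\{1/\ell,2/\ell,\dots,\ell\}$. Then $nI_\ell\to1$.

(i) Use the largest such $t$ with $(t+2w)n\le\alpha$, so that $t\to x$, and run the algorithm as long as its steps are allowed. The first step is allowed by the choice of $\theta_1$. Fix $r<r_X(x)$; then $X(r)<t$ for large $\ell$. Whenever $\theta_{k+1}\le Q(r)$, we have
\[
\rho_k\ge t\,\varphi(\theta_{k+1})>Q^{-1}(\theta_{k+1}),
\]
so the next step, if there is one, is allowed. The final $\rho_k$ therefore has lower limit at least $r$, and Lemma~\ref{hebb} gives (i). Continuity of $r_X$ was not used.

(ii) Let $\bm B'$ denote the last $\lfloor\sqrt N\rfloor$ components of $\bm B$. Let $q_{\ell,N}(\tau)$ be the supremum of $\E R^2$ over continuous estimators which see $\bm B'$ and a set $D_\tau$ of $\tau nN$ patterns. It is nondecreasing in $\tau$. Take any sequence $N_\ell$ that grows fast enough. By Helly's theorem, every subsequence of $q_{\ell,N_\ell}$ has a further subsequence with a pointwise limit $q(\tau)$. Part (i) at rational values of $x$, and left continuity of $r_X$, give $q(\tau)\ge Q(r_X(\tau))$.

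Summing eq.~\eqref{increment} over the patterns and using eq.~\eqref{redundancy}, we get
\[
\limsup_\ell\frac{\cI(\bm B;D_\tau|\bm B')}{N_\ell}\le\int_0^\tau\big[1-\Psi_X(q(s))\big]\,ds .
\]
As $\tau\to\infty$ the left side tends to $\ln2$, by (i), Shannon's bound and $r_X(\tau)\to\infty$. Therefore
\begin{align*}
\ln2&\le\int_0^\infty\big[1-\Psi_X(q(s))\big]ds\le\int_0^\infty\big[1-\Psi_X(Q(r_X(s)))\big]ds\\
&=\int_0^\infty ds\int_{r>r_X(s)}\frac{r\,dQ(r)}{2X(r)}=\frac12\int_0^\infty r\,dQ(r)=C(\infty)=\ln2 .
\end{align*}
Here we used that $\{s>0:r_X(s)<r\}$ has length $X(r)$. Since $\Psi_X$ is strictly increasing, $q=Q(r_X)$ almost everywhere, and by monotonicity at every continuity point of $r_X$. The sequence $N_\ell$ was arbitrary, so at such points
\begin{equation}
\label{qupper}
\limsup_\ell\,\limsup_N\,q_{\ell,N}(\tau)\le Q(r_X(\tau)).
\end{equation}

Take a continuity point $\tau>x$, so that $\alpha\le\tau n$ for large $\ell$. The vector $\bm m$ of Theorem~\ref{law}, once normalized, has $\E R^2\ge\E|\bm m|^2/N$, and the latter tends to $\E\,Q(r)$. Thus $\E\,Q(r)\le\limsup_Nq_{\ell,N}(\tau)$. Combine this with eqs.~\eqref{mixture} and~\eqref{qupper} and the concavity of $\cR$ as a function of $Q$. Letting $\tau\downarrow x$ proves (ii).
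\end{proof}

\begin{corollary}
\label{sharp}
For $0<x\le\ln2$, both bounds in eq.~\eqref{main} are approached arbitrarily closely in $O(N^2)$ operations, for suitable $\cP$ and $\alpha$ that are independent of $N$ and satisfy $\alpha I=x$.
\end{corollary}

\begin{proof}
For $0<r_0<r_*$, take $X(r)=C(r_0)\max(1,r/r_0)$. It is admissible because $\frac12\int\min(r,r_0)\,dQ=C(r_0)$, and it has $r_X(x)\ge r_0$. Apply Theorem~\ref{universal} and let $r_0\uparrow r_*$.
\end{proof}

\subsection{Perfect learning}

In the Gaussian scenario of~\cite{CV}, a positive fraction of the components is wrong at every finite $\alpha$. The step in eq.~\eqref{scenario} removes all errors at an arbitrarily small extra cost.

\begin{theorem}
\label{perfect}
For every $\epsilon\in(0,\ln2)$ there is a distribution $\cP$, independent of $N$ and with $0<I<\infty$, such that:
\begin{enumerate}
\item[(i)] if $\alpha I\le\ln2-\epsilon$, every estimator has $\limsup_N\E|R|\le\epsilon$;
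\item[(ii)] if $\alpha I\ge\ln2+\epsilon$, an algorithm with $O(N^2)$ operations returns $\bm J=\bm B$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The constant $X=\ln2$ is admissible. Its $r_X$ vanishes below $\ln2$ and is infinite above. Use the construction of Theorem~\ref{universal} with a large $\ell$. This gives (i), since patterns can be discarded.

For (ii) we can take $t>\ln2$ and still leave $wnN$ patterns unused. All $K$ steps are then allowed, and $\rho_K>Q^{-1}(\theta_{K+1})$. The parameters $\theta_{K+1}$ and $L$ are chosen after $w$. So, for any $s_0\in(0,1]$ depending on $w$, we may arrange that $\sign\bm y_K$ has at most $s_0^2N/4$ errors with high probability. For $k\ge0$ put
\[
s_k=4^{-k}s_0,\qquad\delta_k=s_k^2/4,\qquad M_k=\lfloor2^{-k-1}wnN\rfloor,\qquad\beta_k=\frac{\kappa M_k}{5\sqrt N}.
\]

Round $k$ starts from a binary $\bm J$ with at most $\delta_kN$ errors and uses $M_k$ fresh patterns. With $\lambda_\mu=\bm J\cdot\bm\xi^\mu/\sqrt N$, it computes
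\[
\bm g=\sum_{\mu:\,|\lambda_\mu|\le s_k}\big(\bm\xi^\mu-\lambda_\mu\bm J/\sqrt N\big)
\]
and flips every $J_j$ with $J_jg_j<-\beta_k/2$. We show that at most $\delta_{k+1}N$ errors remain, except with probability $O(8^k/N)$. All expectations below are conditional on $\bm J$ and $\bm B$.

\emph{The mean.} Let $\sigma=\sqrt{1-R^2}\le s_k$ and $\bm e=(\bm B-R\bm J)/(\sigma\sqrt N)$. If $\sigma=0$, all terms involving $\bm e$ are omitted. Put $T=\bm g\cdot\bm e$, so that $\E\bm g=(\E T)\,\bm e$. In a cluster, $\bm\xi\cdot\bm e$ has nonnegative mean and is independent of $\lambda$. Keeping only the bulk, and taking $\lambda,z$ independent standard normal, we find
\begin{align*}
\E T/M_k&\ge\omega_0\kappa\,\E\big[1\{|\lambda|\le s_k\}\,z\sign(R\lambda+\sigma z)\big]\\
&=2\omega_0\kappa\,\E\big[1\{|\lambda|\le s_k\}\,\gamma(R\lambda/\sigma)\big]
\ge4\omega_0\gamma(1)^2\kappa\sigma\ge\kappa\sigma/5
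\end{align*}
for large $L$. Hence $J_j\E g_j\le-\beta_k$ on wrong components, while $J_j\E g_j\ge0$ on correct ones. Component $j$ is correct after the round if $|g_j-\E g_j|<\beta_k/2$.

\emph{The fluctuations.} Let $M'$ be the number of terms in $\bm g$. Even functions of a pattern have the same mean in the bulk as under $\gamma_N$. Treating each cluster separately, we obtain
\[
\E M'\le M_ks_k,\qquad{\rm Var}\,T\le M_ks_k\Big(1+\sum_{j\ge1}\omega_ja_j^2\Big)\le2M_ks_k .
\]
Orthogonally to $\bm J$ and $\bm B$, the patterns are standard Gaussian and independent of their selection. Completing this Gaussian part in the at most two missing directions gives
\[
\bm g-\E\bm g=\sqrt{M'}\,\bm z+\bm\zeta,\qquad\E|\bm\zeta|^2\le8M_ks_k,
\]
with $\bm z$ standard Gaussian.

Put $\Lambda_k=\beta_k^2/(M_ks_k)\ge2^kw^2/(100s_0)$. Choose $s_0$, depending only on $w$, so small that $2e^{-\Lambda_k/64}\le\delta_{k+1}^2$ for all $k$. We exclude three events.
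\begin{itemize}
\item $M'>2M_ks_k$. By Chebyshev's inequality, this has probability at most $1/(M_ks_k)=O(8^k/N)$.
\item More than $\delta_{k+1}N/2$ indices have $\sqrt{2M_ks_k}\,|z_j|\ge\beta_k/4$. Their number is binomial with mean at most $\delta_{k+1}^2N$, so Chebyshev's inequality bounds the probability by $16/N$.
\item More than $\delta_{k+1}N/2$ indices have $|\zeta_j|\ge\beta_k/4$. Their mean number is at most $128/\Lambda_k$, so Markov's inequality bounds the probability by $O(8^k/N)$.
\end{itemize}
Outside these events the round succeeds.

We stop when $\delta_kN<1$, at which point $\bm J=\bm B$. All rounds performed have $16^k\le N$, so their failure probabilities sum to $O(N^{-1/4})$. Together they read at most $wnN$ patterns, each once.
\end{proof}

\section{Transforming the components}
\label{transform}

We return to the strategy studied in~\cite{SBV,CV}. A continuous vector $\bm J^s$ is first computed without reference to the coordinate axes, and its components are then transformed. Accordingly, call $\bm J^s$ \emph{covariant} if $\bm J^s(OD)$ and $O\bm J^s(D)$ have the same law for every orthogonal $O$. This includes Boltzmann sampling on the sphere with any potential, and the Bayesian vector of the spherical prior.

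\begin{theorem}
\label{sphere}
Let $\alpha I\le x$ with $x>0$, let $\bm J^s$ be covariant, and let $J_j=\phi_N(J^s_j)$ for a measurable $\phi_N:\mathbb R\to\{-1,+1\}$. Then
\[
\limsup_{N\to\infty}\E|R|\le\cR(e^{2x}-1).
\]
For suitable $\cP$ and $\alpha$, independent of $N$, this bound is approached arbitrarily closely with $\phi_N=\sign$ and a covariant vector computed in $O(N^2)$ operations.
\end{theorem}

\begin{proof}
Let $R_s$ be the overlap of $\bm J^s$ and $r_s=R_s^2/(1-R_s^2)$. On purely Gaussian patterns $\bm J^s$ is uniform on the sphere, and $R_s$ has a density at most $\sqrt N(1-R_s^2)^{(N-3)/2}$. The actual data, given $\bm B$, have relative entropy at most $xN$ with respect to such patterns. The variational formula for relative entropy therefore gives
\begin{equation}
\label{dv}
\frac{N-3}2\,\E\ln(1+r_s)\le xN+\ln(2\sqrt N).
\end{equation}

By covariance, $R_s$ is independent of $\bm B$. Given both, $\bm J^s=R_s\bm B+\sqrt{1-R_s^2}\,\bm\eta$, with $\bm\eta$ uniform on the sphere of radius $\sqrt N$ orthogonal to $\bm B$. Any two components of $\bm\eta$ converge in total variation to independent standard normals~\cite{DF}. Hence the variance of $R$ given $R_s$ tends to zero uniformly.

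Up to $o(1)$, the modulus of the conditional mean of $R$ is at most the total variation distance between two normal laws with means $\pm R_s$ and variance $1-R_s^2$. This distance is $\cR(r_s)$. Thus $\E|R|\le\E\,\cR(r_s)+o(1)$, and the bound follows from eq.~\eqref{dv} and Lemma~\ref{concave}.

For the converse, fix $r_0<e^{2x}-1$. Use eq.~\eqref{scenario} with $t=1$, $d_k=r_0/K$, and $\theta_k$ slightly below $\rho_{k-1}/(1+\rho_{k-1})$. The algorithm without $\tanh$ is covariant. By Lemma~\ref{hebb}, its clipped output has overlap at least $\cR(r_0)-o_L(1)$. It uses $\alpha=(1+w)n$, so Lemma~\ref{info} gives
\[
\alpha I\le(1+w)\Big[\frac12\sum_kd_k(1-\theta_k)+w+o(1)\Big].
\]
For small $w$ and large $K$ and $L$, the right side is as close as desired to $\frac12\int_0^{r_0}d\rho/(1+\rho)=\frac12\ln(1+r_0)<x$.
\end{proof}

The two optimal algorithms differ only in whether $\tanh$ is applied between the Hebbian steps. With it, the cost of raising $r$ by $dr$ is $\frac12(1-Q(r))\,dr$, whose integral is $\ln2$. Without it the cost is $\frac12\,dr/(1+r)$, whose integral diverges.

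\section{Conclusions}
\label{conclusions}

We have determined the supremum of the overlap that isotropic data allow, for a given amount of information about a binary direction. The bound rests on the law of the Bayesian vector found in~\cite{CV}. After $o(N)$ components are disclosed, and with a possibly random parameter, this law follows from symmetry alone.

The bound is approached within the original model, by a rule made of Hebbian sums, a selection of patterns and a transformation of components. For a suitably chosen distribution, $N(\ln2+\epsilon)$ nats suffice to recover the whole vector in quadratic time. Applying the transformation only once, at the end, gives a strictly smaller optimum at every $x>0$.

The construction saves information by using many patterns, and we have made no attempt to minimize their number. How closely an efficient learner can approach the bound when $\alpha$ is also limited remains open.

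\section*{Appendix}

We prove Lemma~\ref{concave}. A shift of the Gaussian variable shows that, for even $\psi$,
\[
\E\,\psi(h_r)=e^{-r/2}\,\E\big[\psi(\sqrt rz)\cosh(\sqrt rz)\big].
\]
Using the heat equation and $\sech''=\sech-2\sech^3$, we obtain
\[
1-Q=e^{-r/2}\,\E\sech(\sqrt rz),\qquad Q'=e^{-r/2}\,\E\sech^3(\sqrt rz).
\]
Since $\cR'=e^{-r/2}/\sqrt{2\pi r}$ and $C'=(1-Q)/2$,
\[
\frac{dC}{d\cR}=\frac12\int dy\,e^{-y^2/2r}\sech y,\qquad
\frac{dQ}{d\cR}=\int dy\,e^{-y^2/2r}\sech^3y .
\]
Both increase with $r$. So does
\[
\frac{d}{d\cR}\,\frac12\ln(1+r)=\frac{\sqrt{2\pi r}\,e^{r/2}}{2(1+r)},
\]
whose logarithmic derivative is $(1+r)/(2r)-1/(1+r)>0$. This proves the first three assertions.

Finally, $\sech$ is the Fourier transform of the probability density $\frac12\sech(\pi u/2)$. Hence
\[
1-Q(r)=\frac12\int du\,e^{-r(1+u^2)/2}\sech(\pi u/2)
\]
is log-convex in $r$. It follows that $dC/dQ=(1-Q)/(2Q')$ is nondecreasing, which is the last assertion.

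\end{document}
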